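\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{paralist}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cf}{\mathcal{F}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\giv}{\!\mid\!}

\title{The backward stack rule for adaptive importance sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive importance sampler produces $N$ unbiased estimates of an
integral $\mu$, with conditional variances $\sigma_i^2$ that are random and
unknown. We give a rule for pooling the run that needs no model for those
variances and no condition on how the sampler adapts. The rule passes the
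sample points through a last in, first out stack in reverse time order. It
evaluates earlier densities at later points and makes no new calls to the
integrand. For a nonnegative integrand its relative mean squared error is at
most $220\log(N)\,\e(1/H)$, where $H=\sum_i\mu^2/(\mu^2+\sigma_i^2)$ is the
total effective sample size. It is therefore within a logarithmic factor of
the best linear combination for every variance pattern bounded below by a
constant times $\mu^2$. At a fixed confidence level, a variant replaces
$\log N$ by $\log\log H$. Among rules that must work for every sampler, the
order $\log N$ is optimal. Every unbiased rule, and every rule that sees
only the $N$ estimates, loses a factor at least proportional to $N$ in the
worst case.
\end{abstract}

\section{Introduction}

\cite{owen:zhou:2019} ask how the output of an adaptive importance sampler
should be pooled once the run is over. They show that weights proportional
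to $k^{1/2}$ come within a factor $9/8$ of the best linear combination when
the variance at stage $k$ is proportional to $k^{-y}$ for some $y\in[0,1]$.
This paper takes up the same question with no model for the variances.

The quantity of interest is $\mu=\int f(\bsx)p(\bsx)\rd\bsx$, where $p$ is a
density. Until Section~\ref{sec:gene} we take $f\ge0$, as it is for rare
event probabilities and normalizing constants. At step $i=1,\dots,N$ the
sampler uses everything it has seen to choose a density $q_i$, positive
wherever $fp$ is. It draws $\bsx_i\sim q_i$ and computes
\begin{align}\label{eq:yi}
Y_i=\frac{f(\bsx_i)p(\bsx_i)}{q_i(\bsx_i)}.
\end{align}
Given the past, $Y_i$ has mean $\mu$ and some variance
$\sigma_i^2\in[0,\infty]$. The density may change after every draw, or only
between stages.

By the usual accounting \citep{kong:1992}, draw $i$ has effective sample
size $h_i$, and we write $H$ for the total:
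\begin{align}\label{eq:ess}
h_i=\frac{\mu^2}{\mu^2+\sigma_i^2},\qquad H=\sum_{i=1}^Nh_i.
\end{align}
One would like to pool the run with a relative error of about $H^{-1/2}$, so
that each good step helps and no bad step hurts. The obstacle is that the
$h_i$ are not observed. A density that misses part of the integrand can look
better than one that covers it. Checking a density on points from other
steps is hazardous too, because adaptation ties the steps together.

We prove two things:
\begin{compactenum}[\quad\bf1)]
\item one explicit rule has relative mean squared error
$O(\log(N)\,\e(1/H))$ for every such sampler, and
\item no rule that works for every sampler can reduce the order $\log N$,
and that factor grows to order $N$ or more if the rule is unbiased or uses
only $Y_1,\dots,Y_N$.
\end{compactenum}
Our rule is accordingly biased, and it uses values $q_i(\bsx_j)$ for $j>i$.
It uses no new draws and no new values of $f$. Its constants are universal
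but far larger than $9/8$, so the square root rule remains the better choice
when its model can be trusted.

The sections are arranged as follows. Section~\ref{sec:plausible} describes
the variance patterns that we want to allow. Section~\ref{sec:nota} gives
the sampling model. Section~\ref{sec:linear} relates $H$ to the best linear
combination and reviews earlier ways to pool. Section~\ref{sec:stack}
defines the rule and proves the main theorem from two lemmas and a tail
bound. Section~\ref{sec:lower} has the lower bounds. Section~\ref{sec:gene}
treats signed integrands, unnormalized densities and variances much smaller
than $\mu^2$. Section~\ref{sec:conc} concludes.

\section{Plausible variance patterns}\label{sec:plausible}

A power law describes a sampler that improves steadily. A sampler can also
wander for a long time before it finds the important region.
\cite{owen:zhou:2019} report that three stages of unit variance followed by
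ten of variance $0.01$ cost the square root rule a factor of about $6.37$.
Adaptation can make things worse as well. A density fitted to a few heavily
weighted points may drop a mode, or have tails so light that
$\sigma_i^2=\infty$. The good and bad steps may then alternate, and they may
fall in different places on each run. One step of infinite variance ruins
any fixed combination that gives it nonzero weight.

The standard theory leaves such runs out. For instance, the central limit
theorem of \cite{dely:port:2018} assumes that the conditional variances
converge and that a moment beyond the second stays bounded. There are
methods for estimating a common mean under arbitrary unknown variances
\citep{devr:etal:2023,comp:vali:2024}, but they are for independent
observations with symmetric distributions. The $Y_i$ are dependent and are
often extremely skewed.

We therefore let $\sigma_1^2,\dots,\sigma_N^2$ be any random sequence that a
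sampler can produce.

\section{Notation}\label{sec:nota}

Write $F=fp\ge0$ and suppose that $0<\mu=\int F(\bsx)\rd\bsx<\infty$, where
$\mathrm{d}\bsx$ is a $\sigma$-finite measure. Logarithms are natural unless
a base is shown.

A \emph{sampler} is a filtration $\cf_0\subset\cf_1\subset\cdots$ together
with densities $q_i$ and points $\bsx_i$ such that
\begin{compactenum}[\quad(i)]
\item $q_i(\bsx)$ is jointly measurable with respect to $\cf_{i-1}$ and
$\bsx$, and is positive wherever $F(\bsx)>0$, and
\item $\bsx_i$ is $\cf_i$-measurable and has density $q_i$ given
$\cf_{i-1}$.
\end{compactenum}
The filtration may hold extra random numbers, and the sampler may be
designed with any amount of knowledge about $f$. The variances are given by
$\mu^2+\sigma_i^2=\int F^2/q_i$, with the integral taken over $\{F>0\}$.
Thus $h_i\in[0,1]$ is $\cf_{i-1}$-measurable. The run length $N$ is fixed
except where we say that it may be a stopping time.

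The \emph{record} of a run is the list of $q_i$, $\bsx_i$ and $F(\bsx_i)$
for $i\le N$. A \emph{pooling rule} is a measurable function of the record
and of independent random numbers. It is not told how the $q_i$ were chosen.

\section{Linear combinations}\label{sec:linear}

With minima taken over weights $\omega_i\ge0$ that sum to one,
\begin{align}\label{eq:oracle}
\frac{\mu^2}H=\min_\omega\sum_{i=1}^N\omega_i^2(\sigma_i^2+\mu^2).
\end{align}
The minimizing weights depend on the realized variances. The $Y_i-\mu$ are
martingale differences, so moving an expectation inside the minimum gives
\begin{align}\label{eq:oracle2}
\e\Bigl(\frac{\mu^2}H\Bigr)\le\min_\omega\biggl\{
\var\Bigl(\sum_{i=1}^N\omega_iY_i\Bigr)+\mu^2\sum_{i=1}^N\omega_i^2\biggr\},
\end{align}
now over fixed weights. If $\var(Y_i)\ge c\mu^2$ for all $i$, then the right
side is at most $1+1/c$ times the variance of the best linear combination,
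which is the benchmark of \cite{owen:zhou:2019}. In hard problems $c$ is
large. Theorem~\ref{thm:small} deals with smaller variances.

One approach to~\eqref{eq:oracle} is to estimate the weights, as in
\cite{douc:etal:2007} and \cite{dely:port:2018}. Sample variances are known
to be unreliable in importance sampling \citep{chat:diac:2018}. Another
approach uses lower confidence bounds for nonnegative variables, which can
be valid without any variance estimate
\citep{waud:etal:2022,ryu:etal:2025}. Theorem~\ref{thm:lower} shows that no
method of either kind can come close to~\eqref{eq:oracle} for all samplers
if it is based on the $Y_i$ alone.

When the $q_i$ are fixed in advance, there is a classical solution. The
balance heuristic $\sum_iF(\bsx_i)/\sum_jq_j(\bsx_i)$ of
\cite{veac:guib:1995} is then unbiased. Its variance is at most
$\int F^2/\sum_jq_j$, which is at most $\mu^2/H$ by the Cauchy--Schwarz
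inequality. See also \cite{owen:zhou:2000}. One could thus attain $\mu^2/H$
by freezing the densities and paying for a second run of $N$ draws. The
pooling problem is to make do with the first run.

\cite{corn:etal:2012} apply the balance heuristic directly to an adaptive
run, and \cite{mari:etal:2019} prove consistency for a modified parametric
version. That estimate cannot work for every sampler. If later densities put
tall narrow spikes of tiny total mass on earlier points, then $H$ hardly
changes while the contributions of those points are driven to zero.

\section{Stack rule}\label{sec:stack}

The rule is built from a test of whether a trial value $m>0$ is below $\mu$.
Put
\begin{align}\label{eq:ab}
a_i(\bsx)=\frac{F(\bsx)}{F(\bsx)+mq_i(\bsx)}\quad\text{and}\quad
b_i(\bsx)=1-a_i(\bsx),
\end{align}
with $a_i=0$ where $F=0$. Let $U_1,U_2,\dots$ be independent $U(0,1)$
variables, independent of the sampler. The same $U_i$ are used for every
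$m$. A \emph{sweep} starts with an empty stack and does the following for
$i=N,N-1,\dots,1$:
\begin{compactenum}[\quad\bf1)]
\item if $U_i<a_i(\bsx_i)/2$, then push $\bsx_i$ onto the stack;
\item if the stack has a top point $\bsx$ and $U_i>1-b_i(\bsx)/2$, then pop
that point.
\end{compactenum}
At most one of these moves occurs at each step. Let $S(m)$ be the final
height of the stack, and for integers $s\ge1$ define
\begin{align}\label{eq:ms}
M_s=\sup\{m>0: S(m)\ge s\},
\end{align}
with $\sup\varnothing=0$. These thresholds are finite, and they vanish for
$s>N$.

If every $q_i$ equals $F/\mu$, then the height is a random walk in which
steps up are $\mu/m$ times as likely as steps down. The stack grows when
$m<\mu$ and stays short when $m>\mu$. We will show that the critical value
is still $\mu$ for a general sampler, with $H$ playing the role of time.

\begin{theorem}\label{thm:main}
Let $f\ge0$ and $0<\mu<\infty$. The following hold for every sampler.
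\begin{compactenum}[\bf a)]
\item For fixed $N\ge3$, the estimate $\hat\mu=\max_{s\ge3}N^{-1/s}M_s$
satisfies
\begin{align}\label{eq:mse}
\e\bigl((\hat\mu-\mu)^2\bigr)\le220\log(N)\,\e\Bigl(\frac{\mu^2}H\Bigr).
\end{align}
\item Let $N$ be a finite stopping time and $0<\delta<1$. Put $s_j=2^j$,
$\ell_j=\log(2j(j+1)/\delta)$ and
$\hat\mu_\delta=\max_{j\ge1}e^{-\ell_j/s_j}M_{s_j}$. With probability at
least $1-\delta$,
\begin{align}\label{eq:prob}
0\le\frac{\mu-\hat\mu_\delta}\mu\le
24\sqrt{\frac{\log\bigl(2\log_2^2(H+4)/\delta\bigr)}H}.
\end{align}
\item Let $N$ be a finite stopping time and suppose that $H\ge h$ almost
surely, for a known constant $h>0$. Then
$\e((M_s-\mu)^2)\le176\mu^2/h$ for $s=\lceil\sqrt h/4\rceil+2$.
\end{compactenum}
\end{theorem}

The estimate in part a has nothing to tune. Part b gives a lower confidence
limit whose accuracy follows the effective sample size of the run that
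actually took place. Its bound does not involve $N$, so it is unaffected by
any number of useless steps. Part c shows where the logarithms come from.
They pay for not knowing the single number $H$. Not knowing which steps were
the good ones costs only a constant.

A sweep takes $N$ steps and at most $N$ new density evaluations. By
Lemma~\ref{lem:mono}, each $M_s$ can be found by bisection in $m$. Part b
needs at most $\log_2N$ of them. Averaging an estimate over fresh copies of
the $U_i$ does not raise its mean squared error.

Several ingredients are borrowed. The probabilities~\eqref{eq:ab} are those
of \cite{bark:1965}. \cite{berr:soka:1985} estimate a growth constant with a
chain that adds and deletes at one end of a sequence. The invariant measure
below has the product form of a last in, first out queue \citep{kell:1979}.
Composing random maps in reverse order is familiar from
\cite{prop:wils:1996}. \cite{hold:etal:2009} preserve invariance under
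adaptation by hiding the current state of a chain from the sampler, and the
reverse order serves a similar purpose here without restricting the sampler.
Choosing $s$ by comparing confidence limits is in the spirit of
\cite{leps:1991}. To our knowledge the rule and its guarantees are new.

The proof begins with two lemmas. A stack $z$ is a finite sequence of
points, of height $|z|$. Pushing $\bsx$ onto $z$ gives $z\bsx$. A nonempty
stack has top point $z^+$, and popping that point leaves $z^-$. Let $S^z(m)$
be the final height when the sweep starts from $z$ instead of $\varnothing$.

\begin{lemma}\label{lem:mono}
The height $S(m)$ is nonincreasing in $m$. For every stack $z$,
$S(m)\le S^z(m)\le S(m)+|z|$.
\end{lemma}
\begin{proof}
Let $m<m'$ and regard each stack as a set of indices, with the smallest
index on top. We claim that the stack for $m'$ is always contained in the
one for $m$. Since $a_i$ is nonincreasing in $m$, an index pushed for $m'$
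is also pushed for $m$. Suppose that an index is popped for $m$ while it
belongs to the stack for $m'$. It is then on top of both stacks. Since $b_i$
is nondecreasing in $m$, it is popped for $m'$ too. The claim follows by
induction.

For the second statement, the stack started from $z$ always consists of a
bottom part of $z$ with the stack started from $\varnothing$ placed above
it. Pushes preserve that structure. So do pops, because the two stacks have
the same top point whenever the one started from $\varnothing$ is nonempty.
\end{proof}

Fix $m$ and put $\rho=\mu/m$. Let $\Gamma$ be the measure on stacks that
gives $\varnothing$ mass $1$ and has density $\prod_{j=1}^r(F(z_j)/m)$ on
stacks of height $r$. Then $\Gamma(|z|=r)=\rho^r$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm
of $L^2(\Gamma)$. Given the record, step $i$ of the sweep has transition
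operator
\begin{align}\label{eq:ti}
(T_ig)(z)=g(z)+\frac{a_i(\bsx_i)}2\bigl(g(z\bsx_i)-g(z)\bigr)
-\frac{b_i(z^+)}2\bigl(g(z)-g(z^-)\bigr),
\end{align}
where the last term is omitted for $z=\varnothing$.

\begin{lemma}\label{lem:step}
Let $g$ be a bounded function on stacks that is determined by $\cf_{i-1}$.
If $\rho<1$, then
\begin{align}\label{eq:invar}
\e\Bigl(\int T_ig\rd\Gamma\Bigm|\cf_{i-1}\Bigr)=\int g\rd\Gamma.
\end{align}
If $\rho>1$ and $\|g\|<\infty$, then
\begin{align}\label{eq:contract}
\e\bigl(\|T_ig\|^2\giv\cf_{i-1}\bigr)\le(1-\gamma h_i)\|g\|^2,
\quad\text{where}\quad\gamma=\frac{(\sqrt\rho-1)^2}{2(1+\rho)}.
\end{align}
\end{lemma}
\begin{proof}
We condition on $\cf_{i-1}$ throughout and drop the subscript from $a_i$,
$b_i$ and $q_i$. Integrals in $\bsx$ are over $\{F>0\}$. On that set, define
$$
c=qa=\frac Fmb=\frac{Fq}{F+mq}.
$$
Because $\bsx_i\sim q$, and by the definition of $\Gamma$,
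\begin{align}\label{eq:balance}
\e\int a(\bsx_i)\phi(z,\bsx_i)\rd\Gamma(z)
&=\iint\phi(z,\bsx)c(\bsx)\rd\bsx\rd\Gamma(z)\notag\\
&=\int_{z\ne\varnothing}b(z^+)\phi(z^-,z^+)\rd\Gamma(z),
\end{align}
whenever $\phi\ge0$ or the middle integral converges absolutely. Let
$\Delta(z,\bsx)=g(z\bsx)-g(z)$. Then $T_ig=g+(P-Q)/2$, where
$$
P(z)=a(\bsx_i)\Delta(z,\bsx_i),\qquad Q(z)=b(z^+)\Delta(z^-,z^+),\qquad
Q(\varnothing)=0.
$$
If $\rho<1$, then $\Gamma$ is finite, and~\eqref{eq:balance} with
$\phi=\Delta$ gives~\eqref{eq:invar}.

Now let $\rho>1$ and put $\ce=\iint\Delta^2c\rd\bsx\rd\Gamma$. From
$c\le F/m$ we get $\ce\le2(1+\rho)\|g\|^2<\infty$. By~\eqref{eq:balance} and
$a+b=1$,
$$
\e\|P-Q\|^2\le2\e\|P\|^2+2\|Q\|^2
=2\iint(a+b)\Delta^2c\rd\bsx\rd\Gamma=2\ce.
$$
Again by~\eqref{eq:balance},
$$
\e\langle g,P-Q\rangle
=\iint\bigl(g(z)-g(z\bsx)\bigr)\Delta(z,\bsx)c(\bsx)\rd\bsx\rd\Gamma(z)=-\ce.
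$$
Expanding the square now yields
\begin{align}\label{eq:energy}
\e\|T_ig\|^2\le\|g\|^2-\ce/2.
\end{align}

It remains to show that $\ce\ge2\gamma h_i\|g\|^2$, and we may take $h_i>0$.
Let $\nu=F/\mu$ and $\bar g(z)=\int g(z\bsx)\nu(\bsx)\rd\bsx$. By Jensen's
inequality,
$$
\|\bar g\|^2\le\iint g(z\bsx)^2\nu(\bsx)\rd\bsx\rd\Gamma(z)
=\frac1\rho\int_{z\ne\varnothing}g^2\rd\Gamma\le\frac{\|g\|^2}\rho.
$$
Hence $\|\bar g-g\|\ge(1-\rho^{-1/2})\|g\|$. On the other hand
$\bar g(z)-g(z)=\int\Delta(z,\bsx)\nu(\bsx)\rd\bsx$. Using the
Cauchy--Schwarz inequality, then $1/c=1/q+m/F$, and then $h_i\le1$,
$$
\|\bar g-g\|^2\le\ce\int\frac{\nu^2}c\rd\bsx
=\ce\Bigl(\frac1{h_i}+\frac1\rho\Bigr)\le\ce\,\frac{1+1/\rho}{h_i}.
$$
Together these give
$\ce\ge h_i\|g\|^2(1-\rho^{-1/2})^2/(1+1/\rho)=2\gamma h_i\|g\|^2$.
\end{proof}

Equation~\eqref{eq:contract} is the reason that effective sample sizes add.
Each step contracts the same norm in proportion to its own $h_i$, and the
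rule never has to learn that number. Proposition~\ref{prop:tails} turns the
lemmas into tail bounds.

\begin{proposition}\label{prop:tails}
Let $N$ be a finite stopping time and $s\ge1$ be an integer. For $t\ge1$,
$0<\eta\le0.98$ and $h>0$,
\begin{align}
\Pr(M_s>t\mu)&\le t^{-s},\quad\text{and}\label{eq:upper}\\
\Pr\bigl(M_s<(1-\eta)\mu,\ H\ge h\bigr)
&\le\exp\bigl(-\eta(\eta h-16s)/32\bigr).\label{eq:lower}
\end{align}
\end{proposition}
\begin{proof}
Fix $m$ and a nonrandom function $g_0$ from stacks to $[0,1]$, and define
$g_i=T_ig_{i-1}$. Each $g_i$ takes values in $[0,1]$ and is determined by
$\cf_i$, so Lemma~\ref{lem:step} can be applied at each step in turn. The
sweep performs step $N$ first and step $1$ last. Therefore
$g_N(z)=(T_N\cdots T_1g_0)(z)$ is the mean over the $U_i$ of $g_0$ at the
final stack, for a sweep started at $z$. This is the place where the reverse
order is needed.

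For~\eqref{eq:upper} we may suppose that $t>1$. Take $m=t\mu$, so that
$\rho=1/t$, and $g_0(z)=1\{|z|\ge s\}$. By~\eqref{eq:invar},
$\int g_i\rd\Gamma$ is a bounded martingale. By Lemma~\ref{lem:mono},
$g_N(z)\ge g_N(\varnothing)$ for all $z$. The total mass of $\Gamma$ is
$1/(1-\rho)$, so optional stopping gives
$$
\frac{\Pr(S(m)\ge s)}{1-\rho}\le\e\int g_N\rd\Gamma
=\int g_0\rd\Gamma=\frac{\rho^s}{1-\rho}.
$$
Since $M_s>m$ implies $S(m)\ge s$, this proves~\eqref{eq:upper}.

For~\eqref{eq:lower}, take $m=(1-\eta)\mu$ and $g_0(z)=\theta^{|z|}$ with
$0<\theta<\rho^{-1/2}<1$. Then $\|g_0\|<\infty$. By~\eqref{eq:contract}, and
because $h_i$ is $\cf_{i-1}$-measurable,
$\|g_i\|^2\exp(\gamma\sum_{j\le i}h_j)$ is a nonnegative supermartingale.
Lemma~\ref{lem:mono} gives $g_N(z)\ge\theta^{|z|}g_N(\varnothing)$, and so
$\|g_N\|\ge g_N(\varnothing)\|g_0\|$. Optional stopping now shows that
$\e(g_N(\varnothing)^2e^{\gamma H})\le1$. By Jensen's inequality
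$\e(\theta^{S(m)}e^{\gamma H/2})\le1$. Letting $\theta$ increase to
$\rho^{-1/2}$,
\begin{align}\label{eq:mgf}
\e\bigl(\rho^{-S(m)/2}e^{\gamma H/2}\bigr)\le1.
\end{align}

Put $u=\log\rho$, so that $\eta=1-e^{-u}$ and $\eta\le u<4$. The inequality
$\tanh(u/2)\le u/2$ is equivalent to $\eta\le u/(1+u/2)$. Also
$\cosh(u/2)\ge1+u^2/8$. Therefore
$$
\gamma=\frac12\Bigl(1-\frac1{\cosh(u/2)}\Bigr)
\ge\frac{u^2}{16(1+u^2/8)}\ge\frac{u^2}{16(1+u/2)}\ge\frac{u\eta}{16}.
$$
Now $M_s<m$ implies $S(m)<s$. By~\eqref{eq:mgf} and Markov's inequality, the
left side of~\eqref{eq:lower} is at most
$$
\exp\bigl((us-\gamma h)/2\bigr)\le\exp\bigl(-u(\eta h-16s)/32\bigr).
$$
If $\eta h\ge16s$ we may replace $u$ by $\eta$. Otherwise~\eqref{eq:lower}
is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $s\ge3$ and $v\ge1$, equation~\eqref{eq:upper} gives
\begin{align}\label{eq:over}
\e\bigl((v^{-1/s}M_s/\mu-1)_+^2\bigr)
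\le\int_1^\infty\frac{2(t-1)}{vt^s}\rd t=\frac2{v(s-1)(s-2)}.
\end{align}

For part a, take $v=N$ and sum over $s\ge3$ to get
\begin{align}\label{eq:high}
\e\bigl((\hat\mu/\mu-1)_+^2\bigr)\le2/N.
\end{align}
Let $\ell=\log N>1$. We claim that
\begin{align}\label{eq:low}
\Pr\bigl((1-\hat\mu/\mu)_+^2>216\ell/H\bigr)\le1/N.
\end{align}
For each integer $s\in[5\ell,N]$, apply~\eqref{eq:lower} with
$\eta=4\ell/s$ and $h=8s^2/\ell$. The resulting bound is $N^{-2}$. Thus with
probability at least $1-1/N$, every such $s$ with $8s^2/\ell\le H$ has
$M_s\ge(1-4\ell/s)\mu$. We work on that event. If $H\le216\ell$, then
$(1-\hat\mu/\mu)_+^2\le1\le216\ell/H$. If $H>216\ell$, then $N\ge H>216$ and
so $\ell>5.3$. Choose $s=\lfloor\sqrt{H\ell/8}\rfloor$. Since
$\sqrt{H\ell/8}>5.19\ell>27$, we have $5\ell\le s\le N$ and
$s\ge(27/28)\sqrt{H\ell/8}$. Then
$\hat\mu/\mu\ge e^{-\ell/s}(1-4\ell/s)\ge1-5\ell/s$, and
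$$
(5\ell/s)^2\le200(28/27)^2\ell/H<216\ell/H.
$$
That proves~\eqref{eq:low}. Because $\hat\mu\ge0$, equations~\eqref{eq:high}
and~\eqref{eq:low} bound the relative mean squared error by
$216\ell\,\e(1/H)+3/N$. Equation~\eqref{eq:mse} follows from $H\le N$.

For part b, note that $\sum_je^{-\ell_j}=\delta/2$. By~\eqref{eq:upper},
$\Pr(\hat\mu_\delta>\mu)\le\delta/2$. For each $j$ with $3\ell_j\le s_j$,
apply~\eqref{eq:lower} with $\eta=2\ell_j/s_j$ and $h=16s_j^2/\ell_j$. The
resulting bound is $e^{-\ell_j}$. So with probability at least $1-\delta$,
\begin{align}\label{eq:allj}
0\le1-\hat\mu_\delta/\mu\le3\ell_j/s_j
\quad\text{for all $j$ with $16s_j^2\le H\ell_j$},
\end{align}
the upper bound being trivial when $3\ell_j>s_j$.

Put $\lambda=\log(2\log_2^2(H+4)/\delta)>2$. We may suppose that
$H>576\lambda$, for otherwise the right side of~\eqref{eq:prob} is at least
$1$. Then $j=1$ meets the condition in~\eqref{eq:allj}. Let $j$ be the
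largest index that does. If $s_j>H/2$ we would have
$\ell_j\le\lambda+s_j\le2s_j$ and hence $H\ell_j<4s_j^2$, contrary to that
condition. So $j+1\le\log_2H$ and $\ell_j\le\lambda$. By maximality,
$64s_j^2>H\ell_{j+1}\ge H\ell_j$. Therefore
$3\ell_j/s_j\le24\sqrt{\ell_j/H}\le24\sqrt{\lambda/H}$.

For part c, equation~\eqref{eq:over} with $v=1$ gives
$\e((M_s/\mu-1)_+^2)\le32/h$. It remains to show that
$W=(1-M_s/\mu)_+\le1$ has $\e(W^2)\le144/h$, and we may take $h>144$. Then
$\eta_0=16s/h\le4/\sqrt h+48/h\le8/\sqrt h$. Using~\eqref{eq:lower} and
$\eta\le2\eta-\eta_0$ for $\eta\ge\eta_0$,
$$
\e\bigl(\min(W,0.98)^2\bigr)
\le\eta_0^2+2\int_{\eta_0}^\infty(2\eta-\eta_0)e^{-h\eta(\eta-\eta_0)/32}\rd\eta
=\eta_0^2+\frac{64}h\le\frac{128}h.
$$
Finally $W\le\min(W,0.98)/0.98$ and $128/0.98^2<144$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The estimate $\hat\mu$ loses a logarithm, it is biased, and it revisits old
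densities. We show next that none of these can be avoided.

Let $p$ be uniform on $[0,1]$. Define the \emph{inefficiency} $R_N(T)$ of a
pooling rule $T$ to be the least $R\in[0,\infty]$ such that
$\e((T-\mu)^2)\le R\,\e(\mu^2/H)$ for every $f\ge0$ with $0<\mu<\infty$ and
every sampler making $N$ draws. Theorem~\ref{thm:main} says that
$R_N(\hat\mu)\le220\log N$.

\begin{theorem}\label{thm:lower}
There are constants $c>0$ and $N_0$ such that the following hold for
$N\ge N_0$.
\begin{compactenum}[\bf a)]
\item Every pooling rule has $R_N(T)\ge c\log N$. This remains true if only
two stage samplers with nonincreasing variance are allowed.
\item A rule that is unbiased for all integrands and samplers has
$R_N(T)\ge cN$.
\item A rule that uses the record only through $Y_1,\dots,Y_N$ has
$R_N(T)\ge N/48$.
\end{compactenum}
\end{theorem}

The minimax inefficiency is thus of exact order $\log N$. For densities
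fixed in advance the balance heuristic has inefficiency at most $1$, so the
logarithm is due to adaptation. The samplers in the proof are tailored to
$f$, as Section~\ref{sec:nota} permits. The theorem does not exclude better
rules for one particular known sampler. The argument for part a follows the
constrained risk idea of \cite{brow:low:1996}.

\begin{proof}
Write $R=R_N(T)$ and suppose that it is finite. Parts a and b use one
construction. Let $a\in(0,1/6]$ be rational, $0<\epsilon\le2/3$, and
$N=N_1+N_2$ with $N_1\ge N/2$. Cut $[0,1]$ into $B$ equal cells, where $aB$
is an integer and $aB\ge2N$. Under model $k\in\{1,2\}$, let $A$ be a
uniformly random union of $kaB$ cells and take $f=1_A$, so that $\mu=ka$.

The first $N_1$ draws are uniform. The sampler then picks $D$ uniformly
among the unions of $aB$ cells that lie in $A$ and include every cell of $A$
visited so far. In model $1$ this forces $D=A$. The last $N_2$ draws have
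density $(1-\epsilon)1_D/a+\epsilon$. In model $1$ those draws give
$H\ge N_2/3$. In model $2$ the first stage gives $H\ge2aN_1\ge aN$.
Averaging over $A$,
\begin{align}\label{eq:risks}
\e_1\bigl((T-a)^2\bigr)\le\frac{3Ra^2}{N_2}\quad\text{and}\quad
\e_2\bigl((T-2a)^2\bigr)\le\frac{4Ra}N.
\end{align}

Suppose that the first stage visits $J$ distinct cells where $f=1$ and $J'$
where $f=0$. Given the points, that pattern of values has probability
$(kaB)_J(B-kaB)_{J'}/(B)_{J+J'}$ in model $k$, where $(x)_j$ is a falling
factorial. Since $aB\ge2N$, the probability for $k=2$ is at most $3^J$ times
that for $k=1$. Given the first stage record, symmetry makes $D$ uniform in
both models over the unions of $aB$ cells that include the $J$ cells and
avoid the $J'$ cells. Given $D$, the later points have the same law in both
models. Let $G$ be the event that none of them falls in $A\setminus D$. On
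$G$ their function values are $1_D(\bsx_i)$, just as in model $1$. Hence,
for any nonnegative function $\phi$ of the record and the rule's random
numbers,
\begin{align}\label{eq:change}
\e_2(\phi1_G)\le\e_1(3^J\phi),\quad\text{while}\quad
{\Pr}_2(G^c)\le N_2\epsilon a.
\end{align}

For part a, take $\epsilon=2/3$, $N_2=\lfloor\sqrt N\rfloor$ and
$a=\lambda/N$ with $\lambda=\lfloor\log(N)/30\rfloor$. Between the stages,
the second moment of $Y_i$ falls from $a$ to at most $3a^2$ in model $1$,
and from $2a$ to at most $3a^2+3a/2\le2a$ in model $2$. So the variances are
nonincreasing. By~\eqref{eq:risks}, ${\Pr}_1(T>3a/2)\le12R/N_2$ and
${\Pr}_2(T\le3a/2)\le16R/\lambda$. Also ${\Pr}_2(J>8\lambda)\le1/4$, because
$\e_2(J)\le2\lambda$. Applying~\eqref{eq:change} to the indicator of
$\{T>3a/2,\ J\le8\lambda\}$ gives
$$
1\le\frac{16R}\lambda+\frac14+N_2a+3^{8\lambda}\frac{12R}{N_2}.
$$
Here $N_2a\to0$ and $3^{8\lambda}\le N^{0.3}$. Therefore
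$R\ge(3/64-o(1))\lambda$.

For part b, take $a=1/N$ and $N_2=\lfloor N/2\rfloor$. Then
$\e_1(9^J)\le(1+8a)^N\le e^8$. By unbiasedness, \eqref{eq:change},
the Cauchy--Schwarz inequality and~\eqref{eq:risks},
\begin{align*}
a=\e_2(T-a)&\le\e_1\bigl(3^J|T-a|\bigr)+\e_2\bigl(|T-a|1_{G^c}\bigr)\\
&\le e^4a\sqrt{3R/N_2}+\sqrt{\epsilon(a^2+4Ra/N)}.
\end{align*}
Letting $\epsilon\to0$ gives $R\ge N_2/(3e^8)$.

For part c, fix $y\in\{0,2\}^N$ with at least $N/2$ entries equal to $2$.
Let $f=4\times1_{[0,1/2]}$, so that $\mu=2$. If $y_i=2$, let $q_i$ be
uniform on $[0,1/2]$. If $y_i=0$, let $q_i$ be constant on each half of
$[0,1]$, with mass $\epsilon$ on the left half. Then $H\ge N/2$, so
$\Pr(T\le3/2)\le32R/N$. As $\epsilon\to0$, the probability that
$(Y_1,\dots,Y_N)=y$ tends to $1$. So on input $y$ the rule exceeds $3/2$
with probability at least $1-32R/N$.

Now let $f=2\times1_{[0,1/2]}$ with every $q_i$ uniform on $[0,1]$. Then
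$\mu=1$ and $H=N/2$, so $\Pr(T>3/2)\le8R/N$. The input is uniform on
$\{0,2\}^N$, and it has at least $N/2$ entries equal to $2$ with probability
at least $1/2$. Thus $(1-32R/N)/2\le8R/N$, which gives $R\ge N/48$.
\end{proof}

\section{Generalization}\label{sec:gene}

For an integrable $f$ that takes both signs, apply the rule to $f_+$ and to
$f_-$ using the same run, and subtract. A part whose integral is zero is
estimated by zero almost surely. Let
$V(f)=\min_\omega\sum_i\omega_i^2\int(fp)^2/q_i$, which is the right side
of~\eqref{eq:oracle}. Since $f^2=f_+^2+f_-^2$, we have
$V(f_+)+V(f_-)\le V(f)$. By~\eqref{eq:mse} the mean squared error is at most
$440\log(N)\,\e(V(f))$.

Suppose next that $p$ is unnormalized, with $Z=\int p$, and that
$0\le f\le1$. Let $\hat I$ and $\hat Z$ be the estimates of $I=\int fp$ and
$Z$ from Theorem~\ref{thm:main}a. Put $r=\hat I/\hat Z$ if $\hat I<\hat Z$
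and $r=1$ otherwise. In either case $|rZ-I|\le|\hat I-I|+|\hat Z-Z|$. Also
$V(f)\le V(1)=Z^2/H_p$, where $H_p$ is the total effective sample size of
the weights $p/q_i$. Therefore $\e((r-I/Z)^2)\le880\log(N)\,\e(1/H_p)$.

The sweep uses $F$ and $q_i$ only through their ratio, so unknown factors
common to both cancel. That covers off-policy evaluation in a stationary
contextual bandit with nonnegative rewards
\citep{zhan:etal:2021,waud:etal:2022}, where a second run is usually not
available. There $\bsx$ consists of a context, an action and a reward.
Theorem~\ref{thm:main} applies to any adaptive sequence of logging policies,
provided that they were stored and that each covers the target policy.

Finally, $h_i$ never exceeds $1$, so Theorem~\ref{thm:main} gives little
credit for variances far below $\mu^2$. When the sampler works in stages we
can recover most of that credit by estimating powers of $\mu$. Suppose that
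there are $K$ stages. Stage $k$ makes $n$ conditionally independent draws
from one density, and $\bar Y_k$ is the average of its $Y_i$. For each power
of two $L\le n$, group every stage into $\lfloor n/L\rfloor$ blocks of $L$
draws. Regard a block as one point, drawn from a product density, for the
integrand $F(\bsx_1)\cdots F(\bsx_L)$ with integral $\mu^L$. The blocks form
a sampler in the sense of Section~\ref{sec:nota}, with the leftover draws
absorbed into the filtration. Let $M_{s,L}$ be its thresholds, and define
$$
\tilde\mu=\max_L\hat\mu_{[L]}^{1/L},\quad\text{where}\quad
\hat\mu_{[L]}=\max_{s\ge3}N^{-3/s}M_{s,L}.
$$

\begin{theorem}\label{thm:small}
There is a universal constant $C$ such that, for $f\ge0$ with $0<\mu<\infty$
and any such sampler with $N=nK\ge3$,
$$
\e\bigl((\tilde\mu-\mu)^2\bigr)\le C\log(N)\log(2n)\,
\min_\omega\sum_{k=1}^K\omega_k^2
\Bigl(\var(\bar Y_k)+\frac{\mu^2\log N}{n^2}\Bigr).
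$$
\end{theorem}

In~\eqref{eq:oracle2}, the term added to $\var(\bar Y_k)$ is $\mu^2/n$.
Theorem~\ref{thm:small} replaces it by $\mu^2\log(N)/n^2$, at the cost of a
second logarithm.

\begin{proof}
Let $v_k\mu^2$ be the conditional variance of one $Y_i$ in stage $k$. The
blocks of length $L$ have total effective sample size
$H_L=\lfloor n/L\rfloor\sum_k(1+v_k)^{-L}$. There are
$J\le\log_2(2n)\le N$ values of $L$. The proofs of~\eqref{eq:high}
and~\eqref{eq:low} used the run length only through $H\le N$, so they apply
to $\hat\mu_{[L]}$ with $N^3$ in place of $N$. Put $\ell=3\log N$. Since
$(x^{1/L}-1)_+\le(x-1)_+$, we get
$\e((\tilde\mu/\mu-1)_+^2)\le2/N^2$. With probability at least $1-1/N^2$ we
also have
\begin{align}\label{eq:alll}
(1-\hat\mu_{[L]}/\mu^L)_+^2\le216\ell/H_L\quad\text{for all $L$}.
\end{align}

Put $\epsilon=4700\ell/n$ and $H_*=\sum_kn/(v_k+\epsilon)\le N^2$. If
$v_k+\epsilon\le1$, let $L_k$ be the power of two with
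$1/2<L_k(v_k+\epsilon)\le1$. Then $L_k\le n$, and stage $k$ contributes at
least $n/(2eL_k)$ to $H_{L_k}$. If $v_k+\epsilon>1$, let $L_k=1$, and note
that $1+v_k\le2(v_k+\epsilon)$. In both cases stage $k$ contributes at least
$n/(11(v_k+\epsilon))$ to $L_k^2H_{L_k}$. Hence some $L$ among
$L_1,\dots,L_K$ has $L^2H_L\ge H_*/(11J)$.

If this $L$ exceeds $1$, then $H_L\ge n/(2eL)\ge n\epsilon/(2e)\ge864\ell$,
so the bound in~\eqref{eq:alll} is at most $1/4$. We have
$(1-x)^{1/L}\ge1-2x/L$ for $0\le x\le1/2$, and for all $x\in[0,1]$ when
$L=1$. In either case~\eqref{eq:alll} implies
$$
(1-\tilde\mu/\mu)_+^2\le\frac{864\ell}{L^2H_L}\le\frac{9504J\ell}{H_*}.
$$
The mean squared error is therefore at most
$(9504J\ell+3)\,\e(\mu^2/H_*)$. Finally
$\mu^2/H_*=\min_\omega\sum_k\omega_k^2\mu^2(v_k+\epsilon)/n$ and
$\e(v_k)\mu^2/n=\var(\bar Y_k)$. Moving the expectation inside the minimum
completes the proof.
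\end{proof}

\section{Conclusions}\label{sec:conc}

Up to a constant and a logarithm, the effective sample sizes of the steps in
an adaptive importance sampler can be added, however the sampler adapts.
There is no need to model the variances or to estimate them. The logarithm
is unavoidable in mean squared error. A rule with this guarantee for every
sampler has to accept some bias and use more of the record than the $Y_i$.

We have not optimized the constants or studied the rule numerically. Two
questions remain open. One is to find the sharp constant multiplying
$\log N$. The other is whether Theorem~\ref{thm:small} has a counterpart
with only one logarithm, or one for samplers that change their density after
every draw.

\end{document}
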